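\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sech}{sech}

\title{Uniformly Well-Conditioned Diagonalization of $\alpha$-Periodic
Crank--Nicolson All-at-Once Systems on Arbitrary Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block $\alpha$-circulant preconditioners decouple the time levels of an
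evolution problem by a Fourier transform, which requires a constant step size
and time-independent coefficients. We show that the Crank--Nicolson scheme
admits a stable decoupling on every time grid and for every spatial operator
of the form $d(t)A$ with $d>0$. If $\alpha=\ii a$ with $0<a\le 1/5$, the
$\alpha$-periodic time matrix has an explicit eigenvector matrix $V$ with
\[
\operatorname{cond}(V)\le 9/a
\]
in the step-weighted norm, whatever the number, sizes and ordering of the steps.
The order $1/a$ is optimal, and no real $\alpha\in(-1,1)$ works on all grids.
After a precomputation independent of $A$, the transforms can be applied to
any prescribed accuracy in nearly linear work and polylogarithmic depth. For
real negative semi-definite $A$, possibly singular or non-normal, the resulting
iteration contracts by $a^2/(1-a^2)$ per round of independent spatial solves.
We also determine which integrators allow such a diagonalization. For a
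consistent A-stable Runge--Kutta method whose stability function $R$ has degree
equal to the number of stages, a grid-independent bound holds for some
$|\alpha|<1$ if and only if $|R|=1$ on the imaginary axis. Otherwise the
condition number grows exponentially with the number of steps, for all
$|\alpha|<1$, on grids with only two, arbitrarily close, step sizes.
\end{abstract}

\section{Introduction}\label{sec1}

Models of diffusion, wave propagation and option pricing lead, after
discretization in space, to large systems of the form
\begin{equation}\label{ode}
\bm u'(t)=d(t)A\bm u(t)+\bm f(t),\quad t\in(0,T],\qquad \bm u(0)=\bm u_0,
\end{equation}
with $A\in\mathbb R^{N_x\times N_x}$ and $d(t)>0$. Time stepping treats the
time levels one after another. The parallel-in-time (PinT) methods known as
ParaDiag instead collect them in an all-at-once (AaO) system and diagonalize a
matrix that acts in the time direction, so that the spatial systems become
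independent; see the survey \cite{GWZ}. Errors in those systems are amplified by
up to the condition number of the eigenvector matrix. This number therefore
decides whether the approach can be used.

Maday and R{\o}nquist \cite{MR} made the time matrix diagonalizable by using
distinct steps. For geometric steps the conditioning deteriorates so quickly
that only some twenty steps can be treated together \cite{GHRR,LWWZ}. Liu, Wang,
Wu and Zhou \cite{LWWZ} obtained the bound $\mathcal O(N^2)$ for a boundary value
method with $N$ equal steps. A second approach keeps the integrator and builds a
preconditioner from the condition $\bm u^0=\alpha\bm u^N$
\cite{MPW,GW,LN,WZZ,KMZ}. On a uniform grid this gives $\alpha$-circulant
matrices, whose eigenvector condition number is at most $1/|\alpha|$. That
theory, including the recent general framework of Lin, Li and Hon \cite{LLH},
rests on block Toeplitz structure. For parabolic problems there are other
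options, such as arrowhead factorizations \cite{Bressan} and preconditioners
based on norm equivalences \cite{NS,CMS}, but they do not diagonalize the time
matrix.

Zhao, Li, Gu and Oosterlee \cite{ZLGO} studied the $\alpha$-circulant
preconditioner for the Crank--Nicolson (C-N) scheme and applied it to option
pricing. For an operator $d(t)A$ they recovered the circulant structure by
replacing $d$ with its mean, and they left the time-dependent case without
analysis. In the C-N scheme a factor $d(t)$ has the same effect as a variable
step size. Variable steps are also of direct interest in option pricing, because
payoffs are not smooth \cite{RW}. The underlying question is thus whether the
$\alpha$-periodic time matrix can be diagonalized stably when it is \emph{not}
circulant. To our knowledge, no grid-independent bound was known.

In this paper we answer this question. For the C-N scheme and $\alpha=\ii a$,
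$0<a\le1/5$, the eigenvector condition number in the step-weighted norm is at most
$9/a$ on every grid (Theorem~\ref{thm:main}). An arbitrary grid thus costs only a
factor $9$ over the classical bound, and no averaging of $d$ is needed. It is
essential that $\alpha$ is not real (Proposition~\ref{prop:sharp}). A fast
approximate transform with precomputed coefficients replaces the FFT
(Theorem~\ref{thm:fast}). For negative semi-definite $A$ the iteration converges
at a rate independent of $A$, $d$ and the grid (Theorem~\ref{thm:conv}). Finally,
among consistent A-stable Runge--Kutta methods whose stability function has full
degree, a grid-independent bound exists for some $|\alpha|<1$ exactly when
$|R(\ii y)|\equiv1$ (Theorem~\ref{thm:RK}). This includes all Gauss methods and
excludes the implicit Euler and Radau methods.

The proofs identify the eigenvalues with the reciprocals of the points at which a
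finite Blaschke product takes the value $\alpha$. For $|\alpha|=1$ this is the
setting of Clark \cite{Clark}. The idea of moving $\alpha$ off the real axis has a
precedent in the observation of Marshall and Sarason that Blaschke products with
zeros in a Stolz angle can be approximated by interpolating ones; see \cite{Li}.
Once the connection is made, the interpolation formula of Jones and Vinogradov
\cite{Jones,Koosis} gives a bound of order $a^{-1}\log(1/a)$ for the C-N scheme,
and we use it for the Runge--Kutta methods. The optimal order and the constant $9$
come from a weighted length estimate for level curves (Lemma~\ref{lem:curve}),
which is in the spirit of Hayman and Wu \cite{HW} and Brown Flinn \cite{Flinn}.

Section~\ref{sec2} sets up the AaO system. Section~\ref{sec3} treats the
preconditioner, its diagonalization and its implementation, and
Section~\ref{sec4} proves the convergence estimates. Section~\ref{sec5} contains
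the classification of Runge--Kutta methods. Section~\ref{sec6} concludes.

\section{The variable-step C-N scheme and its AaO system}\label{sec2}

\subsection{The C-N scheme}

Take any steps $\tau_1,\dots,\tau_N>0$ with sum $T$. Let $d_k$ and $\bm f^k$ be the
values of $d$ and $\bm f$ at the midpoint of the $k$-th step, and put
$h_k=\tau_kd_k$. The C-N scheme for \eqref{ode} reads
\begin{equation}\label{CN}
\bm u^k-\bm u^{k-1}=h_kA\,\frac{\bm u^k+\bm u^{k-1}}2+\tau_k\bm f^k,
\qquad k=1,\dots,N,\qquad \bm u^0=\bm u_0 .
\end{equation}
From now on a \emph{grid} is any finite sequence of positive numbers $h_k$. We
write $\|\cdot\|$ for the Euclidean and spectral norms, $\top$ for the transpose,
$*$ for the conjugate transpose and $\one$ for a vector of ones.

\begin{assumption}\label{ass}
The real matrix $A$ satisfies $\bm x^\top A\bm x\le0$ for all
$\bm x\in\mathbb R^{N_x}$.
\end{assumption}

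The matrix $A$ need not be invertible, normal or diagonalizable. Since
$\|(I+\frac h2A)\bm x\|^2-\|(I-\frac h2A)\bm x\|^2=2h\Re(\bm x^*A\bm x)\le0$ for
$h>0$, the propagators satisfy
\begin{equation}\label{contr}
R_k:=\bigl(I-\tfrac{h_k}2A\bigr)^{-1}\bigl(I+\tfrac{h_k}2A\bigr),\qquad \|R_k\|\le1 .
\end{equation}

\subsection{The AaO system}

For $\alpha\in\mathbb C$ let $Z_\alpha$ be the matrix of the map
$(x_1,\dots,x_N)\mapsto(\alpha x_N,x_1,\dots,x_{N-1})$, and set
\[
C_1^{(\alpha)}=I-Z_\alpha,\qquad C_2^{(\alpha)}=\tfrac12(I+Z_\alpha),\qquad
H=\diag(h_1,\dots,h_N).
\]
Stacking $\bm u^1,\dots,\bm u^N$ into $\bm u$ turns \eqref{CN} into
\begin{equation}\label{AaO}
\mathcal M\bm u=\bm b,\qquad \mathcal M=C_1^{(0)}\otimes I-HC_2^{(0)}\otimes A .
\end{equation}
The blocks of $\bm b$ are $\tau_k\bm f^k$, with $(I+\frac{h_1}2A)\bm u_0$ added to
the first.

\section{A PinT preconditioner and its diagonalization}\label{sec3}

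\subsection{The PinT preconditioner}

For complex $\alpha$ with $|\alpha|<1$ we define
\begin{equation}\label{prec}
\mathcal P_\alpha=C_1^{(\alpha)}\otimes I-HC_2^{(\alpha)}\otimes A .
\end{equation}
This is the matrix of \eqref{CN} under the condition $\bm u^0=\alpha\bm u^N$. For
equal $h_k$ and $0<\alpha<1$ it is the preconditioner of \cite{ZLGO}.

If a scalar sequence has increments $\delta_k=x_k-x_{k-1}$ and $x_0=\alpha x_N$,
then $x_0=\frac\alpha{1-\alpha}\sum_l\delta_l$ and
$\frac12(x_k+x_{k-1})=x_0+\sum_{l<k}\delta_l+\frac12\delta_k$. Hence
\begin{equation}\label{Kalpha}
K_\alpha:=H^{1/2}C_2^{(\alpha)}\bigl(C_1^{(\alpha)}\bigr)^{-1}H^{1/2}
=K+\frac{\alpha}{1-\alpha}\,gg^\top,\qquad g=H^{1/2}\one,
\end{equation}
where $K$ is lower triangular with $K_{kk}=h_k/2$ and $K_{kl}=\sqrt{h_kh_l}$ for
$l<k$. We call $K_\alpha$ the \emph{$\alpha$-periodic time matrix}. Note that
\begin{equation}\label{lossless}
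K+K^\top=gg^\top
\end{equation}
and that
$\mathcal P_\alpha=(H^{1/2}\otimes I)(I-K_\alpha\otimes A)(H^{-1/2}C_1^{(\alpha)}\otimes I)$.

Suppose that $K_\alpha=V\diag(1/z_j)V^{-1}$ with $\Re z_j>0$. Then
$\bm u=\mathcal P_\alpha^{-1}\bm r$ is obtained as follows:
\begin{equation}\label{steps}
\begin{aligned}
&\text{step-(a)}\quad \hat{\bm r}=(V^{-1}H^{-1/2}\otimes I)\bm r,\\
&\text{step-(b)}\quad (I-z_j^{-1}A)\hat{\bm y}_j=\hat{\bm r}_j,\quad j=1,\dots,N,\\
&\text{step-(c)}\quad \bm y=(V\otimes I)\hat{\bm y},\qquad
\bm u=\bigl((C_1^{(\alpha)})^{-1}H^{1/2}\otimes I\bigr)\bm y .
\end{aligned}
\end{equation}
The systems in step-(b) are independent, and they are nonsingular under
Assumption~\ref{ass}. The last operation in step-(c) is a prefix sum.

A relative error $\varepsilon$ in each $\hat{\bm y}_j$ causes a relative error of
at most $\varepsilon\|V\|\|V^{-1}\|$ in $\bm y$. Here
$\|\bm y\|^2=\sum_k\|\bm u^k-\bm u^{k-1}\|^2/h_k$ is the squared $L^2$ norm of the
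discrete time derivative. This is the step-weighted norm in which we measure
conditioning. For a square matrix $X$ we write $\kappa(X)$ for the infimum of
$\|V\|\|V^{-1}\|$ over its eigenvector matrices, with $\kappa(X)=\infty$ if $X$ is
not diagonalizable.

\subsection{The spectral analysis}

The first two lemmas will be used again in Section~\ref{sec5}. In them, $K$ is any
real $n\times n$ matrix that satisfies \eqref{lossless} with a real vector $g$ and
whose eigenvalues $\mu_1,\dots,\mu_n$ lie in $\mathbb C_+=\{\Re z>0\}$. We put
$K_\alpha=K+\frac\alpha{1-\alpha}gg^\top$ and
\[
v(z)=(I+zK^\top)^{-1}g,\qquad w(z)=(I+zK)^{-1}g,\qquad
B(z)=1-zg^\top v(z)=1-zg^\top w(z).
\]
By \eqref{lossless} and the determinant formula for a rank-one update,
\begin{equation}\label{B}
B(z)=\frac{\det(I-zK^\top)}{\det(I+zK)}=\prod_{k=1}^n\frac{1-z\mu_k}{1+z\mu_k}.
\end{equation}
The $\mu_k$ are closed under conjugation, so $B$ is a Blaschke product of degree
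$n$. In particular it is a proper $n$-to-one map of $\mathbb C_+$ onto the unit
disk.

Let $\mathcal F$ be the space of rational functions that vanish at infinity and have
all their poles in $\Re z<0$, with norm
$\|f\|_{\mathcal F}^2=\frac1{2\pi}\int_{\mathbb R}|f(\ii y)|^2\,dy$.

\begin{lemma}\label{lem:eig}
Let $|\alpha|<1$, and suppose that the roots $z_1,\dots,z_n\in\mathbb C_+$ of
$B(z)=\alpha$ are simple. Let $V$ and $W$ have the columns
$v(z_j)/\sqrt{-B'(z_j)}$ and $w(z_j)/\sqrt{-B'(z_j)}$, with the same square root in
both. Then $V^{-1}=W^\top$ and $K_\alpha=V\diag(1/z_j)V^{-1}$. Moreover, if
\begin{equation}\label{embed}
\sum_{j=1}^n\frac{|f(z_j)|^2}{|B'(z_j)|}\le C\|f\|^2_{\mathcal F}
\quad\text{for all }f\in\mathcal F,
\end{equation}
then $\|V\|\|V^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Substituting $K^\top=gg^\top-K$ in $(I+zK^\top)v=g$, and arguing likewise for $w$,
we get
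\begin{equation}\label{flip}
(I-zK)v(z)=B(z)g,\qquad (I-zK^\top)w(z)=B(z)g .
\end{equation}
Thus $(I-zK_\alpha)v(z)=\frac{B(z)-\alpha}{1-\alpha}\,g$, which vanishes at each
$z_j$. The resolvent identity gives
\begin{equation}\label{CD}
w(\zeta)^\top v(z)=\frac{B(\zeta)-B(z)}{z-\zeta},\qquad w(z)^\top v(z)=-B'(z).
\end{equation}
Hence $W^\top V=I$, which proves the first assertion.

For real $y$ we have $gg^\top=K^\top(I-\ii yK)+(I+\ii yK^\top)K$, and therefore
\[
v(\ii y)v(\ii y)^*=(K^{-\top}+\ii yI)^{-1}+(K^{-1}-\ii yI)^{-1}.
\]
Each term on the right has principal value integral $\pi I$, because the spectrum
of $K^{-1}$ lies in $\mathbb C_+$. So for $x\in\mathbb C^n$ the function
$f=x^\top v$ belongs to $\mathcal F$ and has norm $\|x\|$. Now \eqref{embed} says
that $\|V^\top x\|^2\le C\|x\|^2$. Exchanging $K$ and $K^\top$ gives
$\|W\|^2\le C$ as well.
\end{proof}

The next lemma is a special case of a classical theorem of Walsh on the critical
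points of Blaschke products.

\begin{lemma}\label{lem:crit}
If $|\arg\mu_k|\le\beta<\pi/2$ for all $k$, then every zero of $B'$ in
$\mathbb C_+$ satisfies $|\arg z|\le\beta$.
\end{lemma}

\begin{proof}
Let $\beta<\arg z<\pi/2$. By \eqref{B}, $B(z)\ne0$ and
$zB'(z)/B(z)=\sum_k1/\sinh(\log(z\mu_k))$. Each $\log(z\mu_k)$ has imaginary part
in $(0,\pi)$, so each term of the sum has negative imaginary part. The case
$\arg z<-\beta$ follows by conjugation.
\end{proof}

For the rest of this section we return to the C-N scheme, for which $\mu_k=h_k/2$.
The following estimate is the main step. Its constant does not depend on the level
$r$.

\begin{lemma}\label{lem:curve}
For any grid and any $0<r<1$, the set
$\Gamma_r=\{z\in\mathbb C_+\setminus\mathbb R:|B(z)|=r\}$ satisfies
\[
\int_{\Gamma_r}|f(z)|^2\,|dz|\le7\pi\,\|f\|_{\mathcal F}^2
\qquad\text{for all }f\in\mathcal F .
\]
\end{lemma}

\begin{proof}
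\emph{Step 1: the shape of the curve.} Write $z=e^{t+\ii\theta}$ with
$0<\theta<\pi/2$, and put $c=\cos\theta$ and $t_k=\log(2/h_k)$. By \eqref{B},
\[
-\log|B(z)|=\sum_kF(m_k),\qquad m_k=\frac{\cosh(t-t_k)}{c},\qquad
F(m)=\frac12\log\frac{m+1}{m-1}.
\]
Here $F'<0<F''$ on $(1,\infty)$. For fixed $t$ the sum tends to $0$ as $c\to0$ and
has a positive derivative with respect to $c$. The upper half of $\Gamma_r$ is
therefore the graph of a smooth function $\theta(t)$ over the set
$J=\{t:|B(e^t)|<r\}$. This set is a finite union of bounded open intervals. By
continuity and strict monotonicity in $c$, we have $\theta(t)\to0$ at their
endpoints.

Differentiating along the curve gives $\sum_kF'(m_k)m_k'=0$, where
$m_k'=m_k(\tanh(t-t_k)-c'/c)$. So $c'/c$ is a weighted mean of the numbers
$\tanh(t-t_k)$, and
\begin{equation}\label{c1}
|c'|\le c .
\end{equation}
From $(m_kc)''=m_kc$ we get $m_k''=m_k(c-c'')/c-2m_k'c'/c$. We insert this in
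$\sum_k[F''(m_k)(m_k')^2+F'(m_k)m_k'']=0$ and use $\sum_kF'(m_k)m_k'=0$. The
result is
\[
\frac{c-c''}{c}\sum_k|F'(m_k)|\,m_k=\sum_kF''(m_k)(m_k')^2\ge0,
\]
so that
\begin{equation}\label{c2}
c''\le c .
\end{equation}

\emph{Step 2: the oscillation of the curve.} Put $\gamma=\arctan\theta'$ and
$\Phi=\gamma\tan\theta$. Inequality \eqref{c1} means that $|\theta'|\le\cot\theta$,
that is, $|\gamma|\le\pi/2-\theta$. Hence $|\Phi|\le1$, and $\Phi\to0$ at the
endpoints of the intervals of $J$. Inequality \eqref{c2} means that
$\gamma'\ge-\cot\theta$. With $X=|\theta'|/c$, concavity of the arctangent on
$[0,\infty)$ gives
\[
\Phi'=\gamma'\tan\theta+\frac{\gamma\theta'}{c^2}
\ge-1+X\,\frac{\arctan(cX)}{c}\ge-1+X\arctan X\ge\frac\pi2X-2 .
\]
The last step uses $X\arctan(1/X)\le1$. Thus
\begin{equation}\label{osc}
\frac{|\theta'|}{c}\le\frac2\pi\,(2+\Phi')\quad\text{on }J .
\end{equation}

\emph{Step 3: a Poisson integral.} The function $zf(z)^2$ is bounded and analytic
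on the closed right half-plane, so
\[
|zf(z)^2|\le\frac1\pi\int_{\mathbb R}\frac{\Re z}{|z-\ii y|^2}\,|y|\,|f(\ii y)|^2\,dy .
\]
We integrate this over $\Gamma_r$ against $|dz|/|z|$. It then suffices to show that
\begin{equation}\label{sweep}
\frac1\pi\int_{\Gamma_r}\frac{|y|\,\Re z}{|z-\ii y|^2}\,\frac{|dz|}{|z|}\le\frac72
\qquad\text{for all }y\ne0 .
\end{equation}
After rescaling the grid we may assume that $|y|=1$. Adding the contributions of
$z$ and $\bar z$, we find that the left side of \eqref{sweep} equals
\[
\int_JP\sqrt{1+(\theta')^2}\,dt\le\int_JP\,dt+\int_JP\,|\theta'|\,dt,\qquad
P=\frac{c\cosh t}{\pi(\sinh^2t+c^2)} .
\]

For the first integral, extend $c$ continuously by $c=1$ outside $J$. By
\eqref{c1}, almost everywhere
\[
\pi P\le\frac{d}{dt}\arctan\frac{\sinh t}{c}+\frac{c\,|\sinh t|}{\sinh^2t+c^2}.
\]
The first term has integral $\pi$ over $\mathbb R$. The second is always at most
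$1/2$, and it is at most $|\sinh t|/\cosh^2t$ when $|\sinh t|\ge1$. Hence
\[
\int_JP\,dt\le1+\frac{\log(1+\sqrt2)+\sqrt2}{\pi}<1.74 .
\]

For the second integral, $\sinh^2t+c^2\ge c^2\cosh^2t$ gives
$P\le\sech t/(\pi c)$. We use \eqref{osc} and integrate by parts on each interval
of $J$. The boundary terms vanish and $|\Phi|\le1$, so
\[
\int_JP\,|\theta'|\,dt\le\frac2{\pi^2}\int_J(2+\Phi')\sech t\,dt
\le\frac2{\pi^2}\Bigl(2\pi+\int_{\mathbb R}|\sech't|\,dt\Bigr)
=\frac4\pi+\frac4{\pi^2}<1.68 .
\]
The sum of the two bounds is less than $7/2$, which proves \eqref{sweep}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha$ be non-real with $|\alpha|<1$, and put
$\rho=\min\{\log(1/|\alpha|),\ \dist(\arg\alpha,\pi\mathbb Z)\}$. For every $N$ and
all $h_1,\dots,h_N>0$, the equation
\[
\prod_{k=1}^N\frac{1-zh_k/2}{1+zh_k/2}=\alpha
\]
has $N$ distinct roots $z_j\in\mathbb C_+$. With $V$ as in Lemma~\ref{lem:eig}, the
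matrix \eqref{Kalpha} satisfies
\[
K_\alpha=V\diag(1/z_j)V^{-1},\qquad \|V\|\,\|V^{-1}\|\le\frac{14}{\rho\,|\alpha|}.
\]
In particular, $\|V\|\,\|V^{-1}\|\le9/a$ if $\alpha=\ii a$ and $0<a\le1/5$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crit} with $\beta=0$, the critical values of $B$ in $\mathbb C_+$
are real. Let $D$ be the open disk with centre $\log\alpha$ and radius $\rho$. The
exponential maps $D$ injectively into the upper or the lower open half of the unit
disk, over which $B$ is an unbranched covering. So there are $N$ injective analytic
functions $\psi_j:D\to\mathbb C_+\setminus\mathbb R$, with disjoint images, such that
$B(\psi_j(\xi))=e^\xi$. The points $z_j=\psi_j(\log\alpha)$ are distinct, and
$\psi_j'(\log\alpha)=\alpha/B'(z_j)$.

Let $f\in\mathcal F$. The mean value property of $(f\circ\psi_j)^2\psi_j'$ yields
\[
|\alpha|\sum_j\frac{|f(z_j)|^2}{|B'(z_j)|}
\le\frac1{\pi\rho^2}\sum_j\iint_D|f(\psi_j(\xi))|^2\,|\psi_j'(\xi)|\;d\Im\xi\,d\Re\xi .
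\]
For fixed $\Re\xi$, the functions $\psi_j$ map the vertical chord of $D$ onto
disjoint arcs of $\Gamma_r$ with $r=e^{\Re\xi}$. By Lemma~\ref{lem:curve} the right
side is at most
\[
\frac{2\rho\cdot7\pi}{\pi\rho^2}\,\|f\|_{\mathcal F}^2=\frac{14}\rho\,\|f\|_{\mathcal F}^2 .
\]
Lemma~\ref{lem:eig} now gives the bound. For $\alpha=\ii a$ with $0<a\le1/5$ we have
$\rho=\pi/2$, and $28/\pi<9$.
\end{proof}

The order in $|\alpha|$ cannot be improved, and real $\alpha$ cannot be allowed.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] On a uniform grid, $\kappa(K_\alpha)\ge|\alpha|^{-(N-1)/N}$ for
$0<|\alpha|<1$.
\item[(ii)] For every real $\alpha\in(-1,1)$ there is a $\sigma\ge1$ such that
$K_\alpha$ is not diagonalizable on the grid $(1,\sigma,\sigma^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $K_\alpha$ has simple eigenvalues and commutes with $Z_\alpha$. Every
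eigenvector matrix of $K_\alpha$ therefore diagonalizes $Z_\alpha^{N-1}$. This matrix
has norm $1$ and spectral radius $|\alpha|^{(N-1)/N}$.

(ii) For $\alpha=0$ take $\sigma=1$. Now let $\alpha\ne0$ and $\sigma>1$. The function
$B$ is negative on $(2/\sigma^2,2/\sigma)$ and positive on $(2/\sigma,2)$, and it
vanishes at the endpoints. Its extreme values on these intervals depend continuously
on $\sigma$ and tend to $0$ as $\sigma\to1$. Evaluation at the geometric midpoints
shows that they tend to $-1$ and $1$ as $\sigma\to\infty$. For some $\sigma$ there is
thus a $z>0$ with $B(z)=\alpha$ and $B'(z)=0$.

Since $B(z)\ne0$, the matrix $I-zK$ is invertible. The right and left eigenspaces of
$K_\alpha$ for $1/z$ are therefore one-dimensional, and they are spanned by $v(z)$ and
$w(z)$. By \eqref{CD} we have $w(z)^\top v(z)=0$, which is impossible if $K_\alpha$ is
diagonalizable.
\end{proof}

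\subsection{Fast application of the transforms}

With $\varphi_k(z)=(1-zh_k/2)/(1+zh_k/2)$, back and forward substitution give
\begin{equation}\label{explicit}
v_k(z)=\frac{\sqrt{h_k}}{1+zh_k/2}\prod_{l>k}\varphi_l(z),\qquad
w_k(z)=\frac{\sqrt{h_k}}{1+zh_k/2}\prod_{l<k}\varphi_l(z).
\end{equation}
So $V$ and $V^{-1}$ are explicit once the $z_j$ are known. They can also be applied
quickly, by a divide-and-conquer construction of the kind used for symmetric
eigenproblems \cite{GE}.

\begin{theorem}\label{thm:fast}
Let $V$ be as in Theorem~\ref{thm:main}, $N\ge2$ and $0<\varepsilon<1$. Each of $V$ and
$V^{-1}$ has an approximation of relative error at most $\varepsilon$ in the spectral
norm that can be applied to a vector with $\mathcal O(N\log^2N\,\log(N/\varepsilon))$
arithmetic operations and parallel depth $\mathcal O(\log N\,\log(N/\varepsilon))$. The
implied constants are absolute. The count excludes the precomputation of coefficients,
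which depend only on the grid, $\alpha$ and $\varepsilon$.
\end{theorem}

\begin{proof}
For an interval $\mathcal I$ of indices, let $B_{\mathcal I}$, $v_{\mathcal I}$ and
$w_{\mathcal I}$ belong to the grid $(h_k)_{k\in\mathcal I}$. The equation
$B_{\mathcal I}(\zeta)=\ii$ has $|\mathcal I|$ simple roots, all on the imaginary axis.
At such a root \eqref{flip} gives
$\overline{v_{\mathcal I}(\zeta)}=w_{\mathcal I}(\zeta)/\ii$, so by \eqref{CD}
\begin{equation}\label{cauchy}
v_{\mathcal I}(\zeta)^*v_{\mathcal I}(z)=\frac{1+\ii B_{\mathcal I}(z)}{z-\zeta}.
\end{equation}
In particular the normalized vectors $v_{\mathcal I}(\zeta)$ are the columns of a
unitary matrix $U_{\mathcal I}$.

Split $\mathcal I$ into an earlier half $\mathcal I_1$ and a later half $\mathcal I_2$.
By \eqref{explicit},
$v_{\mathcal I}=(B_{\mathcal I_2}v_{\mathcal I_1};\,v_{\mathcal I_2})$. By
\eqref{cauchy}, the unitary matrix
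$\diag(U_{\mathcal I_1},U_{\mathcal I_2})^*U_{\mathcal I}$ then consists of two
diagonally scaled Cauchy matrices. The $\mathcal O(|\mathcal I|)$ entries at which two
nodes coincide are stored separately. Likewise $U_{\{1,\dots,N\}}^*V$ is a scaled
Cauchy matrix, and its norm is $\|V\|$. Recursion writes $V$ as a product of a diagonal
unitary matrix, $L=\lceil\log_2N\rceil$ block diagonal unitary matrices with blocks of
the above kind, and this last Cauchy matrix.

We use the semi-separated pair decomposition \cite{Abam}. It provides, for any set of
$m$ points in the plane, pairs $(X_l,Y_l)$ of disjoint subsets such that any two
distinct points are separated by exactly one pair, and
\[
\min\{\diam X_l,\diam Y_l\}\le\tfrac12\dist(X_l,Y_l),\qquad
\sum_l(|X_l|+|Y_l|)=\mathcal O(m\log m).
\]
Let $X_l$ be the set of smaller diameter, and fix $x_0\in X_l$. For $x\in X_l$ and
$y\in Y_l$, the sum $\sum_{\nu<p}(x-x_0)^\nu/(y-x_0)^{\nu+1}$ approximates $1/(y-x)$
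with relative error at most $2^{-p}$. Thus a scaled Cauchy matrix on $m$ nodes has an
approximation with entrywise relative error at most $2^{-p}$ which, like its transpose,
can be applied with $\mathcal O(pm\log m)$ operations in depth $\mathcal O(\log(pm))$.

Comparison with the Frobenius norm shows that each of the $L+1$ approximated factors
has relative error at most $2^{-p}\sqrt N$ in the spectral norm. All but one of the
exact factors are unitary, so the product has relative error at most
$(1+2^{-p}\sqrt N)^{L+1}-1$. A suitable $p=\mathcal O(\log(N/\varepsilon))$ proves the
claim for $V$. By \eqref{explicit}, $W$ is the matrix $V$ of the reversed grid with its
rows reversed. The claim for $V^{-1}=W^\top$ follows.
\end{proof}

\section{Convergence rate of the preconditioned iterations}\label{sec4}

The system \eqref{AaO} is real, so we keep only the real part of the output of
\eqref{steps}. The approximate inverse is then
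\[
\mathcal G=\Re\,\mathcal P_{\ii a}^{-1}
=\tfrac12\bigl(\mathcal P_{\ii a}^{-1}+\mathcal P_{-\ii a}^{-1}\bigr).
\]
Averaging over rotated values of $\alpha$ is due to Kressner, Massei and Zhu
\cite{KMZ}, and the error recursion below is familiar from uniform grids
\cite{GW,WZZ}. What Section~\ref{sec3} adds is a stable way to apply $\mathcal G$ in
parallel on every grid.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold, let $0<a\le1/5$, and put $q=a^2/(1-a^2)$. On every grid,
$\mathcal E=I-\mathcal G\mathcal M$ satisfies
\begin{equation}\label{rate}
\max_{1\le k\le N}\|(\mathcal E^m\bm u)^k\|\le q^m\|\bm u^N\|
\qquad\text{for all real }\bm u\text{ and all }m\ge1 .
\end{equation}
Hence the iteration $\bm u\leftarrow\bm u+\mathcal G(\bm b-\mathcal M\bm u)$ contracts
the error by the factor $q$ in the maximum norm in time. Moreover, each cycle of
left-preconditioned {\rm GMRES($m$)} in the norm
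$\|\bm u\|_\star^2=\|\bm u^N\|^2+\sum_k(\tau_k/T)\|\bm u^k\|^2$ multiplies the norm of
the preconditioned residual by at most $\sqrt2\,q^m$.
\end{theorem}

\begin{proof}
Let $\alpha=\ii a$, $\Pi_k=R_k\cdots R_1$, $\Pi=\Pi_N$ and
$\bm e=\mathcal P_\alpha^{-1}\mathcal M\bm u-\bm u$. Comparing \eqref{AaO} with
\eqref{prec} gives $\bm e^k=R_k\bm e^{k-1}$, where $\bm e^0=\alpha(\bm u^N+\bm e^N)$.
Thus $\bm e^k=\alpha\Pi_k(I-\alpha\Pi)^{-1}\bm u^N$. Taking real parts,
\[
(\mathcal E\bm u)^k=a^2\,\Pi_k\Pi\,(I+a^2\Pi^2)^{-1}\bm u^N .
\]
Now \eqref{contr} gives \eqref{rate} for $m=1$, and induction gives it for all $m$. It
follows that $\|\mathcal E^m\|_\star\le\sqrt2\,q^m$. The residual polynomial $(1-z)^m$
yields the GMRES bound.
\end{proof}

\begin{remark}
For $a=10^{-3}$, the modulus used in \cite{ZLGO}, the condition number is at most
$9000$ and $q\approx10^{-6}$ on every grid. One application of $\mathcal G$ takes $N$
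independent complex solves. This is about the number needed on a uniform grid for two
applications with real $\alpha=a$ and conjugate symmetry, which give a comparable
reduction.
\end{remark}

For coercive problems the operator need not be a multiple of a fixed matrix. Suppose
that $A$ is replaced by $A+E_k$ in the $k$-th equation of \eqref{CN}, and write
$\bm u^{k-1/2}=(\bm u^k+\bm u^{k-1})/2$. From an iterate $(\bm u^k)_{k=0}^N$, compute
the next one by
\begin{equation}\label{sweepit}
\tilde{\bm u}^k-\tilde{\bm u}^{k-1}
=h_kA\tilde{\bm u}^{k-1/2}+h_kE_k\bm u^{k-1/2}+\tau_k\bm f^k,\qquad
\tilde{\bm u}^0-\alpha\tilde{\bm u}^N=\bm u_0-\alpha\bm u^N .
\end{equation}
This takes one solve with $\mathcal P_\alpha$.

\begin{proposition}\label{prop:nonsep}
Let $S=-(A+A^\top)/2$ be positive definite, let $\|S^{-1/2}E_kS^{-1/2}\|\le\eta<1$ for
all $k$, and let $\alpha=\ii a$ with $0<a\le1/5$. On every grid, \eqref{sweepit}
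contracts the error by the factor $\max\{\eta,\ a\sqrt{2/(1-2a^2)}\}<1$ in the norm
whose square is
\[
(1-2a^2)\|\bm e^N\|^2+\sum_kh_k\|S^{1/2}\bm e^{k-1/2}\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\bm e$ and $\tilde{\bm e}$ be the old and the new error. Test the $k$-th error
equation with $2\tilde{\bm e}^{k-1/2}$, take real parts and apply Young's inequality.
This gives
\[
\|\tilde{\bm e}^k\|^2-\|\tilde{\bm e}^{k-1}\|^2+h_k\|S^{1/2}\tilde{\bm e}^{k-1/2}\|^2
\le\eta^2h_k\|S^{1/2}\bm e^{k-1/2}\|^2 .
\]
Now sum over $k$ and use
$\|\tilde{\bm e}^0\|^2\le2a^2(\|\tilde{\bm e}^N\|^2+\|\bm e^N\|^2)$.
\end{proof}

\section{A classification of Runge--Kutta integrators}\label{sec5}

Consider a real $s$-stage Runge--Kutta method with coefficient matrix $\sA$, weights
$\sfb$ and stability function $R(z)=1+z\sfb^\top(I-z\sA)^{-1}\one$.

\begin{assumption}\label{assRK}
The method is consistent ($\sfb^\top\one=1$) and A-stable, and $R$ has degree $s$ as a
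rational function.
\end{assumption}

The degree condition excludes redundant and explicit stages. It implies that the
vectors $\one,\sA\one,\dots,\sA^{s-1}\one$ span $\mathbb R^s$. Together with
A-stability it also implies that the eigenvalues of $\sA$ are the reciprocals of the
poles of $R$. They therefore lie in a sector $|\arg\mu|\le\beta$ with $\beta<\pi/2$. It
follows that the Lyapunov equation $\sA X+X\sA^\top=\one\one^\top$ has a unique
solution $X$, and that $X$ is positive definite.

Apply the method to $\bm u'=A\bm u+\bm f$ with steps $h_k$, impose
$\bm u^0=\alpha\bm u^N$, and scale the stages of step $k$ by $\sqrt{h_k}$. Eliminating
the nodal values as in \eqref{Kalpha} gives a system with matrix
$I-K_\alpha\otimes A$, where $K_\alpha$ now has the $s\times s$ blocks
\begin{equation}\label{KRK}
(K_\alpha)_{kl}=\frac{\alpha}{1-\alpha}\sqrt{h_kh_l}\,\one\sfb^\top+
\begin{cases}
\sqrt{h_kh_l}\,\one\sfb^\top,& l<k,\\
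h_k\sA,& l=k,\\
0,& l>k.
\end{cases}
\end{equation}
For $s=1$, $\sA=1/2$ and $\sfb=1$ this is \eqref{Kalpha}.

\begin{theorem}\label{thm:RK}
Let Assumption~\ref{assRK} hold. There is an $\alpha$ with $|\alpha|<1$ for which
$\kappa(K_\alpha)$ is bounded over all grids if and only if $|R(\ii y)|=1$ for all real
$y$. More precisely:
\begin{enumerate}
\item[(i)] Suppose that $|R(\ii y)|\equiv1$. Let $\tan(\beta/2)<a<1$ and
$\delta=\dfrac{a-\tan(\beta/2)}{1-a\tan(\beta/2)}$. Then on every grid
\[
\kappa(K_{\ii a})\le\sqrt{\|X\|\,\|X^{-1}\|}\;
\frac{2e\,\bigl(1+2\log(1/\delta)\bigr)}{(1-a^2)\,\delta}.
\]
\item[(ii)] Suppose that $|R(\ii y)|\not\equiv1$. For every $\sigma>1$ there are $c>0$
and $\lambda>1$ such that, on the grid of $n$ steps of length $1$ followed by $n$ steps
of length $\sigma$,
\[
\kappa(K_\alpha)\ge c\,\lambda^n\qquad\text{for all }n\ge2\text{ and all }|\alpha|<1 .
\]
\end{enumerate}
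\end{theorem}

\begin{proof}[Proof of (i)]
\emph{Step 1: reduction to \eqref{lossless}.} The hypothesis gives $R(z)R(-z)=1$, so
$R(z)=\det(I+z\sA)/\det(I-z\sA)$. Put $Q=X^{-1/2}$, $\sA_1=Q\sA Q^{-1}$ and $p=Q\one$.
Then $\sA_1+\sA_1^\top=pp^\top$, and the computation in \eqref{B} shows that
$1+zp^\top(I-z\sA_1)^{-1}p=R(z)$. Therefore
$(p-Q^{-1}\sfb)^\top(I-z\sA_1)^{-1}p\equiv0$. The vectors $\sA_1^\nu p$ span
$\mathbb R^s$, so $Q^{-1}\sfb=p$.

The similarity $I\otimes Q$ thus takes \eqref{KRK} to the form
$K+\frac\alpha{1-\alpha}gg^\top$, with $g=(\sqrt{h_k}\,p)_k$ and $K+K^\top=gg^\top$. The
eigenvalues of $K$ lie in the sector $|\arg\mu|\le\beta$. The similarity accounts for
the factor $\sqrt{\|X\|\|X^{-1}\|}$. By Lemma~\ref{lem:eig} it remains to show that the
roots of $B=\alpha$ are simple and to prove \eqref{embed}, where $\alpha=\ii a$.

\emph{Step 2: separation of the roots.} Let $\varrho(x,y)=|x-y|/|1-\bar xy|$ be the
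pseudohyperbolic distance in the disk, and let $z\in\mathbb C_+$ be a critical point of
$B$. Lemma~\ref{lem:crit} and the Schwarz--Pick lemma give
\[
\varrho\bigl(B(z),B(|z|)\bigr)\le\left|\frac{z-|z|}{z+|z|}\right|\le\tan(\beta/2).
\]
Since $B(|z|)$ is real, $\varrho(\ii a,B(|z|))\ge a$. The triangle inequality for the
hyperbolic distance $\operatorname{artanh}\varrho$ then gives
$\varrho(\ii a,B(z))\ge\delta$. So the Blaschke product
$\tilde B=(B-\alpha)/(1-\bar\alpha B)$ has no critical value of modulus less than
$\delta$.

In particular its zeros $z_j$ are simple. Each branch of $\tilde B^{-1}$ maps the disk
of radius $\delta$ about $0$ into $\mathbb C_+$. With $x_j=\Re z_j$, the Schwarz lemma
yields
\begin{equation}\label{sep}
|\tilde B_j(z_j)|=2x_j|\tilde B'(z_j)|\ge\delta,\qquad
\tilde B_j(z):=\prod_{k\ne j}\frac{z-z_k}{z+\bar z_k}.
\end{equation}

\emph{Step 3: interpolation.} We follow Jones and Vinogradov \cite{Jones,Koosis}. Order
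the roots so that $x_1\le x_2\le\cdots$, put $\Lambda=1+2\log(1/\delta)$, and define
\[
\omega_j(z)=\sum_{k\le j}\frac{2x_k}{z+\bar z_k},\qquad
F_j(z)=\Bigl(\frac{2x_j}{z+\bar z_j}\Bigr)^2\frac{\tilde B_j(z)}{\tilde B_j(z_j)}
\exp\Bigl(\frac{\omega_j(z_j)-\omega_j(z)}{\Lambda}\Bigr).
\]
Then $F_j(z_j)=1$ and $F_j(z_k)=0$ for $k\ne j$. By \eqref{sep} and the inequality
$1-x\le\log(1/x)$,
\[
\Re\omega_j(z_j)\le\sum_k\frac{4x_jx_k}{|z_j+\bar z_k|^2}
=1+\sum_{k\ne j}\Bigl(1-\Bigl|\frac{z_j-z_k}{z_j+\bar z_k}\Bigr|^2\Bigr)\le\Lambda .
\]
For $\Re z\ge0$ put $\chi_k=2x_k^2/|z+\bar z_k|^2$. Then
$\Re\omega_j(z)\ge\sum_{k\le j}\chi_k$, and
\[
\sum_j|F_j(z)|\le\frac{2e}\delta\sum_j\chi_j\exp\Bigl(-\frac1\Lambda\sum_{k\le j}\chi_k\Bigr)
\le\frac{2e}{\delta}\int_0^\infty e^{-x/\Lambda}\,dx=\frac{2e\Lambda}\delta .
\]
Given $f\in\mathcal F$, let $F=\sum_j\epsilon_jF_j$, where $|\epsilon_j|=1$ and
$\epsilon_jf(z_j)^2/\tilde B'(z_j)\ge0$. The residue theorem for $Ff^2/\tilde B$ in
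$\mathbb C_+$ gives
\[
\sum_j\frac{|f(z_j)|^2}{|\tilde B'(z_j)|}\le\frac{2e\Lambda}{\delta}\,\|f\|_{\mathcal F}^2 .
\]
Since $|B'(z_j)|=(1-a^2)|\tilde B'(z_j)|$, this is \eqref{embed} with the required
constant.
\end{proof}

\begin{proof}[Proof of (ii)]
We find a point away from the spectrum at which the resolvent is exponentially large.
The function $\ell=\log|R|$ is real analytic near $0$. By consistency,
$\ell(x+\ii y)=\ell(\ii y)+x(1+\mathcal O(|x+\ii y|))$. By A-stability and the hypothesis,
$\ell(\ii y)=-c_0y^m+\mathcal O(y^{m+1})$ with $c_0>0$ and $m\ge2$. Choose $\nu$ with
$1<\nu<(1+\sigma^m)/(1+\sigma)$, and put $\zeta=\nu c_0y^m+\ii y$. Then
\[
\ell(\zeta)=(\nu-1)c_0y^m+\mathcal O(y^{m+1}),\qquad
\ell(\zeta)+\ell(\sigma\zeta)=\bigl((1+\sigma)\nu-1-\sigma^m\bigr)c_0y^m+\mathcal O(y^{m+1}).
\]
Let $G(z)=R(z)R(\sigma z)$. For a sufficiently small fixed $y>0$ we have
$\lambda:=|R(\zeta)|>1$ and $|G(\zeta)|<1$. We may also fix $r>0$ such that, for
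$|z-\zeta|<r$, we have $|G(z)|<1$ and both $I-z\sA$ and $I-\sigma z\sA$ are invertible.

For such $z$ consider the equation $(I-zK_\alpha)x=\xi$, with blocks
$x_k,\xi_k\in\mathbb C^s$. Define scalars
\[
u_0=\frac{\alpha z}{1-\alpha}\sum_l\sqrt{h_l}\,\sfb^\top x_l,\qquad
u_k=u_{k-1}+z\sqrt{h_k}\,\sfb^\top x_k .
\]
Then $u_0=\alpha u_{2n}$, and by \eqref{KRK}
\[
x_k=(I-zh_k\sA)^{-1}\bigl(\xi_k+\sqrt{h_k}\,u_{k-1}\one\bigr),\qquad
u_k=R(zh_k)u_{k-1}+z\sqrt{h_k}\,\sfb^\top(I-zh_k\sA)^{-1}\xi_k .
\]

If $\xi=0$, then $(1-\alpha G(z)^n)u_0=0$, so $x=0$. Hence $I-zK_\alpha$ is invertible for
$|z-\zeta|<r$. Every eigenvalue $\mu$ of $K_\alpha$ therefore satisfies
$|1-\zeta\mu|\ge\max\{r|\mu|,\,1-|\zeta||\mu|\}\ge r/(r+|\zeta|)$, and so
\begin{equation}\label{resup}
\|(I-\zeta K_\alpha)^{-1}\|\le\kappa(K_\alpha)\,(r+|\zeta|)/r .
\end{equation}

Now take $z=\zeta$, $\xi_1=\one$ and $\xi_k=0$ for $k>1$. The recursion gives
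$(1-\alpha G(\zeta)^n)u_1=R(\zeta)-1$, so $|u_1|\ge(\lambda-1)/2$. It also gives
$x_n=R(\zeta)^{n-2}u_1(I-\zeta\sA)^{-1}\one$. The left side of \eqref{resup} is thus at
least $\lambda^n$ times a positive constant that is independent of $n$ and $\alpha$.
\end{proof}

\begin{remark}
Part (i) covers every Gauss method. For the two-stage method of order four, $X=2I$ and
$\beta=\pi/6$. The choice $a=1/2$ gives $\delta=2-\sqrt3$ and $\kappa(K_{\ii/2})<100$ on
every grid. Part (ii) covers the Radau IIA methods, including implicit Euler, and the
one-leg $\theta$-methods with $\theta>1/2$. For these methods a single change of step
size, however small, can cause exponential growth. A few implicit Euler start-up steps,
as used in option pricing, should therefore be taken before the parallel C-N phase.
\end{remark}

\begin{remark}
The proof of \eqref{rate} uses only that the $R_k$ are real contractions and that $a<1$.
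Under Assumption~\ref{ass} it applies to the nodal values of any A-stable method, since
$\|R(h_kA)\|\le1$ by von Neumann's theorem \cite[Section IV.11]{HairerWanner}. The Gauss
example above has $q=1/3$. If part (i) requires $a\ge1/\sqrt2$, one can damp the
iteration. The matrix $I-(1-a^4)\mathcal G\mathcal M$ is block upper triangular. Its
diagonal blocks are $a^4I$ and, in the last position, $a^2(a^2I+\Pi^2)(I+a^2\Pi^2)^{-1}$,
which has norm at most $a^2$. Its other nonzero blocks lie in the last column and have
norm at most $2$. Its $m$-th power is therefore $\mathcal O(a^{2m})$ in the maximum norm
in time, with a constant that depends only on $a$.
\end{remark}

\section{Concluding remarks}\label{sec6}

For the C-N scheme, a stable diagonalization of the $\alpha$-periodic system does not
depend on Toeplitz structure. With $\alpha=\ii a$ and $0<a\le1/5$, every time grid and
every positive factor $d(t)$ lead to independent spatial solves and to a transform whose
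condition number in the step-weighted norm is at most $9/a$. Among the Runge--Kutta
methods of Assumption~\ref{assRK}, a grid-independent bound is available exactly for
those that do not damp oscillatory modes.

The results are theoretical, and we report no numerical experiments. The grid must be
known before the parallel solve. We have not analysed rounding errors in the
precomputation of the nodes and transforms. The constant $9$ and the threshold
$\tan(\beta/2)$ are not claimed to be optimal. Finally, Theorem~\ref{thm:RK}(ii) concerns
the $\alpha$-periodic condition only, so other modifications of the time matrix may still
serve dissipative integrators on general grids.

\end{document}
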